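\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\muon}{\textsc{Muon}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polar}{Polar}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Convergence of \muon{} with Newton--Schulz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Oh showed that \muon{} with $q$ Newton--Schulz steps has the nonconvex convergence rate of its exact-polar counterpart, up to a factor $\chi_q$ that tends to $1$ doubly exponentially in $q$.
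We give a short, self-contained proof for the same algorithm, assumptions, stepsize, momentum and factor.
Divided by its total weight, the momentum is an average of past stochastic gradients, so it is close to the gradient at every point of the current step.
This one estimate and the mean value theorem replace the descent lemma, the momentum-error recursion and the bound on the initial gradient.
The decay of $\chi_q-1$ follows by squaring a truncated binomial series.
The constants are explicit, and one term of the rate improves by the square root of the rank.
\end{abstract}

\section{Introduction}

\muon{} \citep{jordan} updates a weight matrix along an approximation to the polar factor of its momentum, computed by a few Newton--Schulz steps.
For the Taylor family of Newton--Schulz polynomials, the main theorem of \citet[Theorem~1]{kimoh} states, in the notation of Section~\ref{sec:prelim}, that
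\begin{equation}\label{eq:ko}
\frac1T\sum_{t=1}^T\E\|\nabla f(W_{t-1})\|_*
\le\chi_q\cdot\mathcal O\!\left(\sqrt{\frac{LD}{T}}+\frac{\sigma r}{\sqrt{BT}}+\Bigl(\frac{r\sigma^2LD}{BT}\Bigr)^{1/4}\right).
\end{equation}
Their Theorem~2 identifies the factor as $\chi_q=1/(1-\varepsilon_q)$, where $\varepsilon_q$ is the polar approximation error, and bounds it.

Their proof follows the usual scheme for normalized momentum methods, which calls on smoothness three times.
A descent lemma measures the progress of a step.
A recursion controls how far the momentum lags behind the gradient.
A gradient-gap inequality bounds the error left by starting the momentum at zero.

\medskip\noindent\textbf{Research questions.}
\begin{itemize}
\item Can a single estimate do the work of these three?
\item How much must one know about the Newton--Schulz polynomial to bound $\chi_q$?
\end{itemize}

\noindent We answer as follows.
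\begin{itemize}
\item \textbf{One use of smoothness.}
We prove \eqref{eq:ko}, with $\sigma\sqrt r$ in place of $\sigma r$, from one Lipschitz estimate for a weighted average (Theorem~\ref{thm:main}).
No initialization error arises.
\item \textbf{One fact about the polynomial.}
It truncates a series with positive coefficients whose square is the geometric series.
This bounds both the step length and $\chi_q$, in every degree (Proposition~\ref{prop:ns} and Theorem~\ref{thm:chi}).
\end{itemize}
The whole proof consists of Proposition~\ref{prop:ns} and Sections~\ref{sec:proof1}--\ref{sec:proof2}.
The appendix contains complements that the proof does not use.

\section{Related work}

\textbf{Convergence analysis of \muon.}
The scheme described above goes back to the analysis of normalized SGD by \citet{cm}, and was adapted to exact-polar \muon{} by \citet{lihong} and \citet{kovalev}, among others.
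\citet{shulgin} and \citet{kimoh} allow an error in the polar factor.
\citet{choudhury}, \citet{qian} and \citet{peng} work instead with a norm bound on the update and its alignment with the momentum, and the last two papers also treat arbitrarily small singular values.
We use the alignment formulation, and we keep Cutkosky and Mehta's separation of drift from martingale noise.

\medskip\noindent\textbf{Averaged gradients.}
Dividing the momentum by its total weight is the bias correction of Adam \citep{adam}. Here it occurs only in the analysis.
Expressing the change of $f$ through a gradient inside the step is the starting point of the online-to-nonconvex conversion \citep{cmo}.
\citet{litsuchiya} apply a discounted form of that conversion, which uses the same normalized weights, to a variant of \muon{} with a fixed scaling, bounded stochastic gradients and randomized query points.

\medskip\noindent\textbf{Newton--Schulz iterations.}
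These iterations are due to \citet{kovarik} and \citet{bjorck}.
The residual bound in Theorem~\ref{thm:chi} is classical, as is the use of positive coefficients to prove it: it is the polynomial case of the bound of \citet{kenney} for Pad\'e iterations; see also \citet[Chapter~5]{higham}.
We prove it directly.

\medskip\noindent\textbf{Key distinctions from the existing proofs.}
Our contribution is the way these ingredients are combined.
Alignment is unchanged by rescaling the momentum, even by a factor that depends on time, so bias correction is available without altering the algorithm.
Moreover, the drift bound holds along the whole step, so it also does the work of the descent lemma.
Section~\ref{sec:compare} gives a step-by-step comparison.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Matrices lie in $\R^{m\times n}$, with $r=\min\{m,n\}$ and $\langle X,Y\rangle=\tr(X^\top Y)$.
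The nuclear, operator and Frobenius norms satisfy $|\langle X,Y\rangle|\le\|X\|_*\|Y\|_\op$ and $\|X\|_*\le\sqrt r\|X\|_F$.
A singular value decomposition (SVD) $X=U\Sigma V^\top$ keeps only the positive singular values.
We set $\polar(X)=UV^\top$ and $\polar(0)=0$.

\subsection{Problem Setting}

The objective $f(W)=\E_\xi f(W;\xi)$ is bounded below, $W_0$ is fixed, and $D=f(W_0)-\inf f$.
We take $D>0$, since otherwise $W_0$ is already a minimizer.
The assumptions are those of \citet{kimoh}.

\begin{assumption}[Lipschitz smoothness]\label{as:smooth}
$f$ is differentiable, and for some $L>0$ and all $X,Y$,
$\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_\op$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
For all $W$, $\E\nabla f(W;\xi)=\nabla f(W)$ and $\E\|\nabla f(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2$.
\end{assumption}

A run attains \emph{$\epsilon$-stationarity} if the left side of \eqref{eq:ko} is at most $\epsilon$.

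\subsection{\muon{} Algorithm}

Fix a stepsize $\eta>0$, a momentum $\beta\in[0,1)$, a batch size $B$, a number of steps $q$ and a degree $\kappa\ge1$.
The Newton--Schulz polynomial is
\[
p_\kappa(\lambda)=\sum_{s=0}^{\kappa}c_s(1-\lambda)^s,\qquad c_s=4^{-s}\binom{2s}{s}.
\]
Starting from $M_0=0$, and with independent samples $\xi_{t,i}$, \muon{} computes for $t=1,\dots,T$:
\begin{equation}\label{eq:muon}
\begin{aligned}
G_t&=\frac1B\sum_{i=1}^B\nabla f(W_{t-1};\xi_{t,i}), & M_t&=\beta M_{t-1}+G_t,\\
\alpha_t&=\max\{1,\|M_t\|_F\}, & X_{t,0}&=M_t/\alpha_t,\\
X_{t,j}&=p_\kappa(X_{t,j-1}X_{t,j-1}^\top)X_{t,j-1} & &\text{for }j=1,\dots,q,\\
O_t&=X_{t,q}, & W_t&=W_{t-1}-\eta O_t.
\end{aligned}
\end{equation}

\begin{definition}[Residual and polar approximation error]
With $\Pi_t$ the orthogonal projector onto the range of $M_t$, let
\[
\delta_{t,j}=\|\Pi_t-X_{t,j}X_{t,j}^\top\|_\op,\qquad
\varepsilon_{t,q}=\|O_t-\polar(M_t)\|_\op .
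\]
Put $\delta_0=\sup_t\delta_{t,0}$, $\varepsilon_q=\sup_t\varepsilon_{t,q}$ and $\chi_q=1/(1-\varepsilon_q)$.
\end{definition}

\begin{remark}\label{rem:sup}
Kim and Oh treat $\varepsilon_q$ as a constant when taking expectations.
Accordingly, our suprema also run over all realizations outside a null set, and $\chi_q=\infty$ if $\varepsilon_q=1$.
Their Theorem~1 describes $\chi_q$ as depending only on $q$.
This must be read with $\kappa$ and $\delta_0<1$ fixed, as in their Theorem~2: no factor depending on $q$ and $\kappa$ alone works for all problems (Appendix~\ref{app:example}).
\end{remark}

\subsection{Newton--Schulz polynomial}

Let $h$ be the $q$-th iterate of the map $x\mapsto x\,p_\kappa(x^2)$, and let $K=(\kappa+1)^q$.

\begin{prop}[Action on singular values]\label{prop:ns}
For $x\in(0,1]$,
\begin{equation}\label{eq:scalar}
0<h(x)\le1,\qquad 1-h(x)^2\le(1-x^2)^K .
\end{equation}
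If $M_t\neq0$ and $X_{t,0}=U\diag(x_i)V^\top$ is an SVD, then $O_t=U\diag(h(x_i))V^\top$ and $\varepsilon_{t,q}=1-\min_ih(x_i)$.
In all cases,
\begin{equation}\label{eq:align}
\|O_t\|_\op\le1,\qquad \langle M_t,O_t\rangle\ge(1-\varepsilon_{t,q})\|M_t\|_* .
\end{equation}
\end{prop}

\begin{proof}
Put $u=1-x^2\in[0,1)$.
The binomial series $\sum_{s\ge0}c_su^s=(1-u)^{-1/2}$ has square $\sum_{s\ge0}u^s$.
Of the nonnegative terms $c_ic_ju^{i+j}$ of this square, $p_\kappa(x^2)^2$ keeps those with $i,j\le\kappa$, which include all those with $i+j\le\kappa$.
Hence
\[
\sum_{s=0}^{\kappa}u^s\le p_\kappa(x^2)^2\le\sum_{s=0}^{\infty}u^s .
\]
Multiplying by $x^2=1-u$ gives $1-u^{\kappa+1}\le\bigl(x\,p_\kappa(x^2)\bigr)^2\le1$.
Since $x\,p_\kappa(x^2)>0$, we can iterate this $q$ times to get \eqref{eq:scalar}.

The scaling by $\alpha_t$ puts each $x_i$ in $(0,1]$.
A Newton--Schulz step sends $U\diag(x_i)V^\top$ to $U\diag(x_ip_\kappa(x_i^2))V^\top$, which gives the formula for $O_t$.
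The other claims follow from $0<h\le1$, $\polar(M_t)=UV^\top$ and $\langle M_t,O_t\rangle=\alpha_t\sum_ix_ih(x_i)$.
If $M_t=0$, then $O_t=0$ and \eqref{eq:align} is trivial.
\end{proof}

\section{Main Results}

\subsection{Convergence of \muon{} with Newton--Schulz}

\begin{theorem}[Convergence]\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:var}, run \eqref{eq:muon} with
$\eta=\sqrt{\frac{(1-\beta)D}{TL}}$ and $\beta=1-\min\bigl\{\frac{\sqrt{LDB}}{\sigma\sqrt{rT}},1\bigr\}$, where $\beta=0$ if $\sigma=0$.
Put
\[
\rho=\max\Bigl\{\sqrt{\frac{LD}{T}},\ \Bigl(\frac{r\sigma^2LD}{BT}\Bigr)^{1/4}\Bigr\},\qquad \nu=\sigma\sqrt{\frac rB}.
\]
Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\bigl[(1-\varepsilon_{t,q})\|\nabla f(W_{t-1})\|_*\bigr]\le5\rho+\frac{4\nu}{\sqrt T}.
\end{equation}
In particular,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E\|\nabla f(W_{t-1})\|_*
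\le\chi_q\left(5\sqrt{\frac{LD}{T}}+\frac{4\sigma\sqrt r}{\sqrt{BT}}+5\Bigl(\frac{r\sigma^2LD}{BT}\Bigr)^{1/4}\right),
\end{equation}
and the number of iterations needed for $\epsilon$-stationarity is
$\mathcal O\bigl(\max\bigl\{\frac{\chi_q^2LD}{\epsilon^2},\frac{\chi_q^2r\sigma^2}{B\epsilon^2},\frac{\chi_q^4r\sigma^2LD}{B\epsilon^4}\bigr\}\bigr)$.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}.}
Since $\sqrt r\le r$, this contains \eqref{eq:ko} and the iteration complexity of Kim and Oh.
Inequality \eqref{eq:main} keeps the random errors inside the expectation, so it needs no uniform bound on them.
The proof uses only \eqref{eq:align} about $O_t$.
It therefore also covers the exact polar step, with factor $1$, which is their Theorem~4.

\subsection{Decay Rate of $\varepsilon_q$ and $\chi_q-1$}

\begin{theorem}[Bounds on $\varepsilon_q$ and $\chi_q$]\label{thm:chi}
With $K=(\kappa+1)^q$, we have $\delta_{t,q}\le\delta_{t,0}^K$ for every $t$, and
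$\varepsilon_q\le1-\sqrt{1-\delta_0^K}\le\delta_0^K$.
If $\delta_0<1$, then $\chi_q\le(1-\delta_0^K)^{-1/2}$.
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:chi}.}
This is Theorem~2 of \citet{kimoh}.
Their argument establishes the one-step contraction on the whole interval for $\kappa\in\{1,2\}$, and for sufficiently small residuals in general degree.
Proposition~\ref{prop:ns} covers all degrees and all residuals.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Write $g_t=\nabla f(W_{t-1})$ and $a=1-\beta$.
The choice of parameters gives $\rho=\sqrt{LD/(aT)}$ and
\begin{equation}\label{eq:tune}
\frac{D}{\eta T}=\frac{L\eta}{a}=\rho,\qquad \nu\sqrt a\le\rho .
\end{equation}
The momentum $M_t=\sum_{k=0}^{t-1}\beta^kG_{t-k}$ has total weight $S_t=\sum_{k=0}^{t-1}\beta^k$.
From $aS_t+\beta^t=1$ and $S_t\ge t\beta^t$ we get
\begin{equation}\label{eq:S}
a\le\frac1{S_t}\le a+\frac1t .
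\end{equation}
Define the averaged momentum and its noise by
\[
N_t=\frac{M_t}{S_t},\qquad Z_t=\frac1{S_t}\sum_{k=0}^{t-1}\beta^k(G_{t-k}-g_{t-k}).
\]

\paragraph{The gradient along a step.}
Each step has operator norm at most $\eta$, by \eqref{eq:align}.
So every $W$ on the segment $[W_{t-1},W_t]$ is within $(k+1)\eta$ of $W_{t-k-1}$, and Assumption~\ref{as:smooth} gives $\|g_{t-k}-\nabla f(W)\|_*\le(k+1)L\eta$.
Averaging with the weights $\beta^k/S_t$,
\begin{equation}\label{eq:key}
\|N_t-\nabla f(W)\|_*\le\|Z_t\|_*+\frac{L\eta}{S_t}\sum_{k=0}^{t-1}(k+1)\beta^k\le\|Z_t\|_*+\rho=:R_t .
\end{equation}
Here the sum is at most $S_t^2$, as one sees by expanding the square, and $L\eta S_t\le L\eta/a=\rho$.

\paragraph{Descent.}
By the mean value theorem, $f(W_{t-1})-f(W_t)=\eta\langle\nabla f(\widetilde W),O_t\rangle$ for some $\widetilde W$ on the segment.
The alignment in \eqref{eq:align} holds for $N_t$, which is a positive multiple of $M_t$.
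Applying \eqref{eq:key} first at $W_{t-1}$ and then at $\widetilde W$,
\begin{equation}\label{eq:step}
(1-\varepsilon_{t,q})\|g_t\|_*\le\langle N_t,O_t\rangle+R_t\le\frac{f(W_{t-1})-f(W_t)}{\eta}+2R_t .
\end{equation}

\paragraph{Noise and averaging.}
By Assumption~\ref{as:var}, the $G_t-g_t$ are martingale differences, hence orthogonal, and $\E\|G_t-g_t\|_F^2\le\sigma^2/B$.
With \eqref{eq:tune} and \eqref{eq:S},
\[
(\E\|Z_t\|_*)^2\le r\,\E\|Z_t\|_F^2\le\frac{\nu^2}{S_t^2}\sum_{k=0}^{t-1}\beta^{2k}\le\frac{\nu^2}{S_t}\le\rho^2+\frac{\nu^2}{t}.
\]
Thus $\E R_t\le2\rho+\nu/\sqrt t$.
Now average \eqref{eq:step} over $t$ and take expectations.
The differences of $f$ telescope and contribute at most $D/(\eta T)=\rho$.
Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the terms $2R_t$ contribute at most $4\rho+4\nu/\sqrt T$.
This proves \eqref{eq:main}.

Inequality \eqref{eq:rate} follows from $\varepsilon_{t,q}\le\varepsilon_q$.
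For the complexity, take $T$ so large that $\rho$ and $\nu/\sqrt T$ are both at most $\epsilon/(9\chi_q)$. \qed

\subsection{Proof of Theorem~\ref{thm:chi}}\label{sec:proof2}

If $M_t=0$, all errors at time $t$ vanish.
Otherwise $\Pi_t=UU^\top$, and Proposition~\ref{prop:ns} gives
\[
1-(1-\varepsilon_{t,q})^2=\delta_{t,q}=\max_i\bigl(1-h(x_i)^2\bigr)\le\max_i(1-x_i^2)^K=\delta_{t,0}^K .
\]
Hence $1-\varepsilon_q\ge\sqrt{1-\delta_0^K}\ge1-\delta_0^K$, which gives the remaining claims. \qed

\subsection{Comparisons with Earlier Proofs}\label{sec:compare}

The shortest earlier route to \eqref{eq:ko} that we know is to carry the alignment argument of \citet{qian} or \citet{peng} over to the present setting, and to add the classical residual bound.
That route keeps the descent lemma and the three-part momentum error of the original proof.
With $M_0=0$, the first of these parts is a multiple of $\|\nabla f(W_0)\|_*$, which must then be bounded in terms of $D$.
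Starting the momentum at a stochastic gradient, as Qian and Richt\'arik do, avoids that last bound, but it changes the algorithm and still leaves an initial term.

Table~\ref{tab:compare} lists the differences.
In exchange for the steps it removes, Section~\ref{sec:proof1} needs two one-line facts about a geometric sum: \eqref{eq:S} and $\sum_{k<t}(k+1)\beta^k\le S_t^2$.
For the polynomial, the first paragraph of the proof of Proposition~\ref{prop:ns} replaces Kim and Oh's monotonicity calculation, residual recursion and Taylor-remainder analysis.

\begin{table}[ht]
\centering
\caption{Steps needed to prove \eqref{eq:ko}.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & Original proof and alignment route & Section~\ref{sec:proof1}\\
\midrule
Progress of a step & descent lemma & mean value theorem\\
Momentum error & unrolled error recursion & weighted average\\
Parts of that error & initialization, drift, noise & drift, noise\\
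Initial gradient & gradient-gap inequality & not needed\\
Uses of smoothness & three & one\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The convergence theorem of Kim and Oh rests on two facts.
Newton--Schulz returns a matrix in the unit spectral ball that is aligned with the momentum.
The bias-corrected momentum is close to the gradient along the whole of the current step.
The mean value theorem combines them into the telescoping inequality \eqref{eq:step}, and the variance of a weighted average then gives the rate.

\appendix
\section{Appendix}

We keep the hypotheses of Theorem~\ref{thm:main} and the notation of its proof.

\subsection{The factor cannot depend on $q$ and $\kappa$ alone}\label{app:example}

Take $m=n=1$, $f(w)=\arctan w$ and $W_0=0$, with exact gradients.
Then $L=1$, $D=\pi/2$ and $\sigma=0$ are admissible, so $\beta=0$ and $\eta=\sqrt{D/T}$.
We have $g_t=1/(1+W_{t-1}^2)\in(0,1]$ and $0<O_t=h(g_t)\le Ag_t$, where $A=p_\kappa(0)^q$.

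Let $\bar g=\frac1T\sum_tg_t$.
Every iterate satisfies $|W_t|\le A\eta T\bar g=A\sqrt{DT}\,\bar g$, and therefore
\[
\bar g\ge\frac{1}{1+A^2DT\bar g^2}.
\]
This rules out $\bar g=\mathcal O(T^{-1/2})$, which is what \eqref{eq:ko} would assert if its factor depended only on $q$ and $\kappa$.
Requiring $\sigma>0$ does not restore a uniform factor: the valid variance bound $\sigma^2=DB/T$ gives the same run and the same asserted rate.

\subsection{A bound without $\delta_0$}

For a fixed problem with $\sigma>0$, the same proof gives the rate \eqref{eq:ko} even when $\delta_0=1$.
As in \citet{qian}, we allow an additive error in the alignment.

\begin{corollary}\label{cor:free}
With $\theta=r/(2\sqrt K)$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(W_{t-1})\|_*
\le(1+\theta)\Bigl(5\rho+\frac{4\nu}{\sqrt T}\Bigr)+\theta\Bigl(a+\frac{1+\ln T}{T}\Bigr).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:scalar}, for $x\in(0,1]$,
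\[
1-h(x)\le1-h(x)^2\le e^{-Kx^2}\le\frac1{1+Kx^2}\le\frac1{2\sqrt K\,x}.
\]
Hence $\|M_t\|_*-\langle M_t,O_t\rangle=\alpha_t\sum_ix_i(1-h(x_i))\le\theta\alpha_t$.
Also $h(x)\ge x$, because $p_\kappa\ge1$ on $[0,1]$.
If $\alpha_t>1$, then $\sum_ix_i^2=1$, and so $\langle M_t,O_t\rangle\ge\alpha_t$.
Thus $\alpha_t\le1+\langle M_t,O_t\rangle$ in all cases, and
\[
\|N_t\|_*\le(1+\theta)\langle N_t,O_t\rangle+\theta/S_t .
\]
By \eqref{eq:key} and \eqref{eq:S},
$\|g_t\|_*\le(1+\theta)\bigl(\langle N_t,O_t\rangle+R_t\bigr)+\theta(a+1/t)$.
Section~\ref{sec:proof1} bounds the expected average of $\langle N_t,O_t\rangle+R_t$ by $5\rho+4\nu/\sqrt T$, and $\sum_{t\le T}1/t\le1+\ln T$.
\end{proof}

For fixed $L,D,B,r$ and $\sigma>0$, we have $a+(1+\ln T)/T=\mathcal O(T^{-1/2})$, while $\rho$ has order $T^{-1/4}$.
So for all large $T$, the bound \eqref{eq:ko} holds with the factor $1+\frac r2(\kappa+1)^{-q/2}$ in place of $\chi_q$, whatever the singular values of the momentum.

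\end{document}
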